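# The Limits of Value-Based State Aggregation for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive state aggregation alternates value iteration with phases in which states of similar current value share a single number. Chen, Gaebler, Peng, Sun and Ye bounded its limiting error by $2\varepsilon/(1-\gamma)$ for bins of width $\varepsilon$. They asked whether the dependence on the discount factor $\gamma$ can be removed, and what adaptive widths can achieve. We determine the best error attainable by any method of this kind, including methods that know the solution. Suppose that the optimal values of $n$ states lie in $[0,1]$, and that the states are regrouped into $K$ mega-states after every $b$ sweeps. Let $H=1/(1-\gamma^b)$. For $K\gg H$ and $\log n\gg\log(bK)$, the optimal worst-case error is asymptotic to $z/K$ for policy evaluation and to $(H/4+z/2)/K$ for control. Here $z\asymp\min\{H,\sqrt{H\log n}\}$ is an explicit quantile. The linear dependence on the horizon is therefore unavoidable in control. In policy evaluation, random shifts of the bins reduce it to a square root unless the state space is exponentially large.

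## 1 Introduction

State aggregation shrinks a Markov decision process (MDP) by letting groups of states, called mega-states, share one cost-to-go value. If the optimal values lie in $[0,1]$ and are known, then $K$ mega-states represent them with error $1/(2K)$. An algorithm does not know these values, and a natural substitute is to group states by its current estimates.

Chen et al. [5] analyze this idea. Their algorithm performs a few sweeps of value iteration, sorts the states into bins of width $\varepsilon$, updates one value per bin for a while, and repeats. With vanishing step sizes and bounded aggregated phases, its limiting error is at most $2\varepsilon/(1-\gamma)$. They propose removing the dependence on $\gamma$ as future work. They also suggest that an adaptive $\varepsilon$, combined with long aggregated phases, might improve the bound.

This paper finds how much all such modifications can gain. We keep one feature of the algorithm, namely that each mega-state is an interval of current values. The intervals and the values assigned to them may be chosen in any way, with unlimited computation and full knowledge of the MDP.

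Our contribution has three parts. Write $H=1/(1-\gamma^b)$, where $b$ is the number of sweeps between regroupings.

- We give an explicit MDP of polynomial size on which every such method has limiting error at least about $H/(4(K+H))$. This rules out removing the dependence on $\gamma$.
- We show that randomly shifted bins attain the constant $1/4$ when $\log n\ll H\ll K$. For policy evaluation they reduce the factor $H$ to order $\sqrt{H\log n}$.
- Our main result gives the optimal error, with its leading constant, for both problems and for every sufficiently large number of states.

### 1.1 Related literature

For a fixed partition on whose cells the optimal value varies by at most $\varepsilon$, Tsitsiklis and Van Roy [16] bound the error of the aggregated fixed point by $\varepsilon/(1-\gamma)$ and show that this is sharp. Van Roy [17] studies the resulting policies, and Li and Bertsekas [10] extend the bound to soft aggregation. Sharpness there concerns one way of assigning values to the cells, since other values on the same partition have error $\varepsilon/2$. Likewise, the standard worst cases for approximate value iteration [2] let an adversary pick the approximation errors. In our setting the algorithm picks them in its own favor.

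Among adaptive methods, Bertsekas and Castañon [1] group states by Bellman residual, and Forghieri et al. [8] refine a partition progressively. Merging similar current values also appears in dynamic programming with trees and decision diagrams [4, 14]. The closest work is [5]. We know of no earlier lower bound that covers all choices of bins and values. Wang [18] proves related lower bounds for approximate counting with few memory states, where the worst case ranges over exponentially many inputs.

Several of our tools are classical. Randomly shifting a quantizer is subtractive dither [13], and square-root error growth under unbiased rounding is familiar in numerical analysis [6]. Our examples for control exploit the bias caused by optimizing over noisy values, observed in reinforcement learning by Thrun and Schwartz [15]. We also use $\varepsilon$-nets [3, 9] and the method of conditional expectations [12].

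## 2 Preliminaries

### 2.1 Markov decision process

An MDP has a finite state set $\mathcal S$, finite action sets, costs $r(s,a)$, transition vectors $P_{s,a}$ and a discount factor $\gamma\in(0,1)$. Its Bellman operator is

$$(TV)(s)=\min_a\big(r(s,a)+\gamma P_{s,a}^\top V\big),$$

with fixed point $V^*$. *Policy evaluation* is the case of one action per state, and *control* is the general case. Norms are $\ell^\infty$ norms, and logarithms are natural.

We call an MDP *normalized* if $V^*\in[0,1]^{\mathcal S}$. For other MDPs, the errors below scale with the range of $V^*$. For an integer $b\ge1$, put

$$\beta=\gamma^b,\qquad H=\frac1{1-\beta}\ \ge\ \frac1{b(1-\gamma)}.$$

### 2.2 State aggregation

A *$K$-aggregator* is a function $f:\mathbb R\to\mathbb R$ that is constant on each of the bins

$$(-\infty,\theta_1),\ [\theta_1,\theta_2),\ \dots,\ [\theta_{K-1},\infty)$$

for some $\theta_1\le\dots\le\theta_{K-1}$. Its values are arbitrary and need not lie in the bins. A *$(K,b)$-run* is any sequence

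$$U_i=T^bV_{i-1},\qquad V_i(s)=f_i(U_i(s)),\qquad i\ge1,$$

where $V_0$ is arbitrary and each $f_i$ is a $K$-aggregator. Its *limiting error* is $\limsup_i\|V_i-V^*\|$.

Consider Algorithm 3 of [5] with global phases of length $b$ and at most $K$ mega-states. Every sample path gives a $(K,b)$-run, with $V_i$ the iterate at the end of the $i$th aggregated phase. This holds for all step sizes, sampling distributions, bin widths and lengths of aggregated phases, because these affect only $f_i$.

Define

$$\mathcal E_{\rm ctrl}(n,K)=\sup_{\text{MDP}}\ \inf_{(K,b)\text{-runs}}\ \limsup_{i\to\infty}\|V_i-V^*\|,$$

where the supremum is over normalized MDPs with at most $n$ states and discount factor $\gamma$. Define $\mathcal E_{\rm eval}(n,K)$ in the same way using MDPs with one action. The run is chosen after the MDP, so a lower bound on these quantities applies to every sample path of every adaptive or randomized rule.

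## 3 Algorithm design

We first give the method that attains our bounds, and then state its guarantee.

### 3.1 Value iteration with shifted aggregation

Rounding to the midpoints of bins of width $\varepsilon$ gives limiting error at most $\varepsilon H/2$, by contraction. We make two changes. A common random shift of the bins makes each rounding error unbiased. A constant offset $c$ then partly compensates for the minimum in $T$, which favors negative errors.

> **Algorithm 1: Value iteration with shifted aggregation**
>
> Input: $\varepsilon>0$, $b$, $c\in[0,1/4]$, $V_0$. For $i=1,2,\dots$:
>
> 1. Compute $U_i=T^bV_{i-1}$.
> 2. Draw one number $u_i$ uniformly from $[0,1)$.
> 3. Put state $s$ in mega-state $j(s)=\lfloor U_i(s)/\varepsilon+u_i\rfloor$.
> 4. Set $V_i(s)=\varepsilon\,\big(j(s)-u_i+\tfrac12+c\big)$.

### 3.2 Convergence

**Theorem 1.** *Run Algorithm 1 on a normalized MDP with $n$ states. Once $2\beta^i\|V_0-V^*\|\le\varepsilon$, it uses at most $\lceil1/\varepsilon+H\rceil+1$ mega-states. For $\kappa\in(0,1)$, let*

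$$\Delta=\sqrt{\frac{H\log(2n/\kappa)}{6(1+\beta)}}.$$

*For each $i$, with probability at least $1-\kappa$,*

$$\|V_i-V^*\|\le\beta^i\|V_0-V^*\|+\begin{cases}\varepsilon\Delta&\text{for policy evaluation with }c=0,\\ \varepsilon(H/4+\Delta)&\text{for control with }c=1/4.\end{cases}$$

All proofs are in the Appendix. The next section shows that no choice of bins and values closes the gap between these two cases.

## 4 Lower bounds

### 4.1 MDP problems

We specify each example by its transitions and a vector $v\in[0,1]^{\mathcal S}$, and set $r(s,a)=v(s)-\gamma P_{s,a}^\top v$. Then $|r|\le1$, $V^*=v$, and

$$(TV-V^*)(s)=\gamma\min_aP_{s,a}^\top(V-V^*).\tag{1}$$

The examples use three kinds of component.

- In an **averaging block**, each state moves to a uniformly random state of the block. A sweep replaces every error by $\gamma$ times the mean error.
- In a **choosing block**, each state can move to any chosen state of the block. A sweep replaces every error by $\gamma$ times the smallest error.
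- A **bundle of paths** consists of deterministic paths into one absorbing state. Errors accumulate along each path separately.

Suppose the values of an averaging block are finely interlaced with those of a choosing block. An aggregator must then treat the two blocks alike. Since it is constant on bins, its mean rounding error exceeds its smallest rounding error by about $1/(2K)$ or more. The errors of the two blocks therefore drift apart.

### 4.2 Results

**Theorem 2.** *For all $\gamma,b,K$ and $\tau\in(0,1)$, there is a normalized MDP with $O(H(K+H)/\tau)$ states on which every $(K,b)$-run has limiting error at least*

$$(1-\tau)\,\frac{H}{4(K+H)}.$$

*The same bound holds if phase $i$ uses $b_i\ge1$ sweeps, provided that $\liminf_j\frac1j\sum_{i\le j}b_i\le b$.*

To apply this to [5], allow any widths $\varepsilon_i\ge\varepsilon$, where $\varepsilon\le1$. A sample path with limiting error below $1/2$ eventually uses at most $K=\lfloor2/\varepsilon\rfloor+1\le3/\varepsilon$ mega-states. Taking $\tau=1/2$ gives one MDP on which every sample path has limiting error at least

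$$\frac1{32}\min\Big\{1,\frac{\varepsilon}{b(1-\gamma)}\Big\}.$$

A guarantee of $O(\varepsilon)$ therefore requires global phases of average length $\Omega(1/(1-\gamma))$.

Choosing blocks have many actions, but two actions suffice for the order of magnitude.

**Proposition 1.** *If $b\ge2$ and $K\ge H^2$, there is a normalized MDP with $O(K^4)$ states and at most two actions per state on which every $(K,b)$-run has limiting error at least $H/(64K)$.*

We now state the main result. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-\frac12,\frac12]$. Define $Z$ and its upper quantile $z(m)$, for $m\ge\log2$, by

$$Z=\sum_{k\ge0}\beta^k\xi_k,\qquad \Pr\big(Z>z(m)\big)=e^{-m}.$$

**Theorem 3.** *For every $\tau\in(0,1)$ there is a constant $C$, depending only on $\tau$, with the following property. If $K\ge CH$ and $n\ge(bK)^C$, then, with $z=z(\log n)$,*

$$\left|\frac{K\,\mathcal E_{\rm eval}(n,K)}{z}-1\right|\le\tau,\qquad \left|\frac{K\,\mathcal E_{\rm ctrl}(n,K)}{H/4+z/2}-1\right|\le\tau.$$

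**Proposition 2.** *For $m\ge4$,*

$$\tfrac1{70}\min\{H,\sqrt{Hm}\}\le z(m)\le\min\{H/2,\sqrt{Hm/6}\}.$$

*Moreover, $z(m)\sim\sqrt{Hm/12}$ if $m\to\infty$ and $m/H\to0$, and $z(m)\sim H/2$ if $m/H\to\infty$.*

When $K/H\to\infty$ and $\log n/\log(bK)\to\infty$, the optimal errors in the two extreme regimes are asymptotic to the following.

| Number of states | Policy evaluation | Control |
|---|---|---|
| $\log n\ll H$ | $\dfrac1K\sqrt{\dfrac{H\log n}{12}}$ | $\dfrac H{4K}$ |
| $\log n\gg H$ | $\dfrac H{2K}$ | $\dfrac H{2K}$ |

The upper bounds in Theorem 3 come from Algorithm 1. To make them hold at all late phases simultaneously, we select the shifts using the transition matrix of an optimal policy. By Theorem 1, independent shifts attain the first row at any given late phase, with high probability and without that knowledge. Plain midpoint rounding attains the second row.

## 5 Discussion

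Repeatedly grouping states by their current values costs a factor of order $H$ in control, and of order $\min\{H,\sqrt{H\log n}\}$ in policy evaluation. In the range of Theorem 3, equal bins with a shift and an offset are asymptotically optimal. Unequal bins, adaptive widths and long aggregated phases do not improve even the leading constant of the worst-case error.

The lower bounds concern methods that overwrite each state's value with that of its mega-state. They do not cover additive corrections that preserve differences within a mega-state, as in [1], or partitions that use information other than the current value. They also concern the value error, as [5] does, and not the loss of the greedy policy.

Two questions remain. The first is the optimal constant for control with a bounded number of actions. The second is whether grouping by whole vectors of action values can bring the error in control closer to that in policy evaluation.

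## A Appendix

### A.1 Preliminaries

Write $E_i=V_i-V^*$, $H_i=\sum_{k<i}\beta^k$ and $Z_i=\sum_{k<i}\beta^k\xi_k$. By Jensen's inequality, $\mathbb E\phi(Z_i)\le\mathbb E\phi(Z)$ for convex $\phi$. We state four lemmas here and prove them after the main results.

**Lemma 1.** *Let $\sigma^2=\operatorname{Var}Z=H/(12(1+\beta))$.*

*(a) $\mathbb Ee^{\theta Z}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$, and $z(m)\le\min\{H/2,\sqrt{Hm/6}\}$.*

*(b) $z(m)\ge1/4$ for $m\ge\log8$.*

*(c) $z(m)$ is increasing, and $z(m)/(m-\log2)$ is nonincreasing.*

For Algorithm 1, define the rounding errors $\zeta_i\in[-\frac12,\frac12]^{\mathcal S}$ by $V_i=U_i+\varepsilon(\zeta_i+c)$. Let $\Pi$ be the $b$-step transition matrix of an optimal policy, and set

$$R_0=0,\qquad R_i=\beta\Pi R_{i-1}+\zeta_i.$$

Then $\|R_i\|\le H_i/2$.

**Lemma 2.** *(a) For every sequence of shifts, entrywise,*

$$\varepsilon(c-\tfrac12)H_i-\beta^i\|E_0\|\le E_i\le\varepsilon(R_i+cH_i)+\beta^i\|E_0\|.$$

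*With one action and $c=0$, we also have $\|E_i-\varepsilon R_i\|\le\beta^i\|E_0\|$.*

*(b) For convex $\phi$ and a fixed vector $R$, put $G_j(R,s)=\mathbb E\phi\big(\beta^j(\Pi^jR)(s)+Z_j\big)$. For any fixed earlier shifts,*

$$\mathbb E_{u_i}G_j(R_i,s)\le G_{j+1}(R_{i-1},s).$$

The other two lemmas use the hypotheses of Theorem 3, with $\tau\le1/30$ and $C$ sufficiently large in terms of $\tau$. Put

$$m=\log n,\qquad z=z(m),\qquad L=\lceil H\log(1/\tau)\rceil.$$

Then $\beta^L\le\tau$, $L\le K$, $z\ge1/4$ and $C\le K\le bK\le n^{1/C}$.

Lemma 3 says that a run which is accurate on one fixed bundle of paths must also be accurate on independent random inputs.

**Lemma 3.** *Let $0<\delta\le\min\{H,\sqrt{Hm}/\tau\}/K$. There are a normalized one-action MDP with at most $n/2$ states and a probability density $q$ on $[2\delta,1-2\delta]$ with the following properties.*

*(a) $q\le3$, and $q$ equals a constant at least $1$ on $[\tau,1-\tau]$.*

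*(b) Suppose a $(K,b)$-run on this MDP has $\|E_j\|\le\delta$ for $i\le j\le i+L$. Put $\eta_k(y)=f_{i+k}(y)-y$. Then there is $e_0\in[-\delta,\delta]$ such that, for independent $y_1,\dots,y_L$ with density $q$, the sum*

$$e_L=\beta^Le_0+\sum_{k=1}^L\beta^{L-k}\eta_k(y_k)\tag{2}$$

*satisfies $\Pr(|e_L|>\delta)<n^{3\tau-1}$.*

**Lemma 4.** *Let $(w_1,\dots,w_L)\in[0,1]^L$ be independent of $(\xi_1,\dots,\xi_L)$, with $\mathbb Ew_k\ge(1-6\tau)/K$ for all $k$. For $\nu\in\{0,\frac12\}$, put $S_\nu=\sum_{k=1}^L\beta^{L-k}w_k(\nu+\xi_k)$. Then*

$$\Pr\big(S_\nu>(1-13\tau)(\nu H+z)/K\big)\ge2n^{3\tau-1}.$$

### A.2 Proof of Theorem 1

By Lemma 2(a), the entries of $E_{i-1}$ lie in an interval of length $\varepsilon H+2\beta^{i-1}\|E_0\|$. Applying $T^b$ multiplies this length by at most $\beta$, and $\beta H=H-1$. Once $2\beta^i\|E_0\|\le\varepsilon$, the entries of $U_i$ therefore lie in an interval of length $1+\varepsilon H$. Such an interval meets at most $\lceil1/\varepsilon+H\rceil+1$ bins.

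Iterating Lemma 2(b) gives $\mathbb E\phi(R_i(s))\le\mathbb E\phi(Z_i)\le\mathbb E\phi(Z)$ for convex $\phi$. Take $\phi(x)=e^{\theta x}$. Lemma 1(a), Chernoff's bound and a union bound give

$$\Pr(\|R_i\|>\Delta)\le2ne^{-\Delta^2/(2\sigma^2)}=\kappa.$$

Both error bounds now follow from Lemma 2(a). ∎

### A.3 Proof of Theorem 2

Set

$$\delta_0=\frac H{4(K+H)},\qquad \ell=1-4\delta_0=\frac K{K+H},\qquad N=\Big\lceil\frac{5KH}\tau\Big\rceil,\qquad h=\frac\ell N.$$

Take the disjoint union of an averaging block and a choosing block, whose sets of optimal values are respectively

$$X=\{2\delta_0+jh:0\le j<N\},\qquad Y=h\mathbb Z\cap[0,1].$$

Within each block we identify states with their optimal values. There are at most $N+N/\ell+1=O(H(K+H)/\tau)$ states.

Suppose $\|E_i\|\le\delta\le\delta_0$ for all large $i$. It suffices to show that $\delta\ge(1-\tau)\delta_0$.

Let $a_i$ be the mean of $E_i$ on $X$, and let $\mu_i$ be its minimum on $Y$. Fix a large $i$, and put $a=\gamma^{b_i}a_{i-1}$ and $\mu=\gamma^{b_i}\mu_{i-1}$. Then $|a|,|\mu|\le\delta$. By (1), $U_i(x)=x+a$ on $X$ and $U_i(y)=y+\mu$ on $Y$.

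Consider a bin of $f_i$ with value $W$ that holds $k\ge2$ states of $X$. These states are consecutive. Let $x^*$ be the largest. The interval

$$(x^*+a-\mu-h,\ x^*+a-\mu]$$

lies in $[0,1]$, so it contains some $y\in Y$. The value $y+\mu$ lies between $x^*-h+a$ and $x^*+a$, and hence in the same bin. Thus $W-y\ge\mu_i$, and each state $x\in X$ in the bin satisfies

$$E_i(x)=W-x\ge\mu_i+(a-\mu)+(x^*-x)-h.$$

The errors of these $k$ states therefore sum to at least

$$k(\mu_i+a-\mu)+\tfrac h2k(k-3).\tag{3}$$

If a bin holds exactly one state of $X$, that state has error at least $-\delta\ge\mu_i+a-\mu-4\delta_0$. So (3) remains a lower bound for $k=1$ after subtracting $4\delta_0$.

Sum over the bins, using $\sum k=N$ and $\sum k^2\ge N^2/K$, and divide by $N$. This gives $a_i-\mu_i\ge a-\mu+g$, where

$$g=\frac\ell{2K}-\frac{3\ell}{2N}-\frac{4\delta_0K}N=\frac{1-(3K+2KH)/N}{2(K+H)}\ge\frac{1-\tau}{2(K+H)}.$$

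The difference $D_i=a_i-\mu_i$ thus satisfies $|D_i|\le2\delta$ and

$$D_i\ge\gamma^{b_i}D_{i-1}+g\ge D_{i-1}-2\delta(1-\gamma^{b_i})+g.$$

Average over $i$. Since $t\mapsto1-\gamma^t$ is concave and increasing, we obtain $g\le2\delta(1-\gamma^b)$. Hence $\delta\ge gH/2\ge(1-\tau)\delta_0$. ∎

### A.4 Proof of Proposition 1

Let $N=64K^2$, $h=1/N$ and $X=\{h,2h,\dots,1\}$. Take an averaging block with optimal values $X$. Add a second block $X\times X$ with $V^*(x,x')=x$. At $(x,x')$, one action moves uniformly into $X\times X$, and the other moves uniformly into $\{x'\}\times X$.

By (1), the error on the second block depends only on $x'$ after one sweep, and is constant after two. Since $b\ge2$, the vector $U_i-V^*$ equals a constant $a_i$ on the first block and a constant $\mu_i$ on the second.

Suppose $\|E_i\|\le\delta<H/(64K)$ for all large $i$. Then $\delta\le1/(64\sqrt K)$, and eventually $|a_i|,|\mu_i|\le\beta\delta$. Fix a large $i$, and put

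$$\eta(y)=f_i(y)-y,\qquad \bar\eta(t)=h\sum_{x\in X}\eta(x+t).$$

Equation (1) gives

$$a_{i+1}=\beta\big(a_i+\bar\eta(a_i)\big),\qquad \mu_{i+1}=\beta\big(\mu_i+\bar\eta(\mu_i)-d\big),$$

where

$$d=h\sum_{x\in X}\big(\bar\eta(\mu_i)-\eta(x+\mu_i)\big)^+=\frac h2\sum_{x\in X}\big|\eta(x+\mu_i)-\bar\eta(\mu_i)\big|.$$

In a bin holding $k$ of the points $x+\mu_i$, the values of $\eta$ form an arithmetic progression with step $h$. Their total distance from any number is at least $h(k^2-1)/4$. Hence

$$d\ge\frac{h^2}8\Big(\frac{N^2}K-K\Big)\ge\frac3{32K}.$$

Next write $a_i-\mu_i=jh+t$, with $j$ an integer and $0\le t<h$. Pair $x+a_i$ with $x+jh+\mu_i$ whenever $x+jh\in X$. At most $2\delta N+1$ points of each grid are unpaired, and at most $K-1$ pairs are separated by a threshold. On every other pair the values of $\eta$ differ by $t$. Since $|\eta|\le2\delta$ on both grids,

$$|\bar\eta(a_i)-\bar\eta(\mu_i)|\le h+8\delta^2+4\delta Kh\le\frac2{32K}.$$

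Therefore $a_{i+1}-\mu_{i+1}\ge\beta\big(a_i-\mu_i+1/(32K)\big)$. Iterating gives $2\beta\delta\ge\beta H/(32K)$, a contradiction. ∎

### A.5 Proof of Theorem 3

We prove both estimates with relative error $O(\tau)$, with an absolute implied constant. Rescaling $\tau$ then gives the theorem.

**Upper bounds.** Use Algorithm 1 with $\varepsilon=1/(K-H-1)\le(1+\tau)/K$. The count of mega-states in Section A.2 holds for every sequence of shifts. After discarding finitely many phases, we therefore have a $(K,b)$-run. It remains to choose the shifts.

Let

$$M=\lceil H\log(H/\tau)\rceil,\qquad m'=\log(nM^2H/\tau),\qquad \phi(x)=\big(|x|-z(m')-\tau\big)^+.$$

With $G_j$ as in Lemma 2(b), define the potential

$$\Phi(R)=\sum_{s}\sum_{j=0}^{M-1}(j+1)\,G_j(R,s).$$

Since $\beta^M\|R_i\|\le\tau$, we have

$$G_M(R_i,s)\le\mathbb E\big(|Z|-z(m')\big)^+\le He^{-m'}.$$

Also $j\le(1-1/M)(j+1)$ for $j<M$. Lemma 2(b) now gives

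$$\mathbb E_{u_i}\Phi(R_i)\le\sum_s\sum_{j=1}^Mj\,G_j(R_{i-1},s)\le\Big(1-\frac1M\Big)\Phi(R_{i-1})+\frac\tau M.$$

At each phase choose $u_i$ so that $\Phi(R_i)$ is at most this expectation. Then $\limsup_i\Phi(R_i)\le\tau$. As $\phi(R_i(s))\le\Phi(R_i)$ for every $s$,

$$\limsup_i\|R_i\|\le z(m')+2\tau\le(1+9\tau)z.$$

The last step uses Lemma 1(b,c) and $m'-m\le\tau(m-\log2)$, which holds for large $C$.

For policy evaluation take $c=0$. By Lemma 2(a), the limiting error is at most $\varepsilon(1+9\tau)z$. For control take $c=1/4-z/(2H)\in[0,1/4]$. By the same lemma, the limiting error is at most $\varepsilon(H/4+z/2+9\tau z)$.

**A decomposition for the lower bounds.** Suppose a run satisfies the hypothesis of Lemma 3(b). Let $h=K^{-3}$, and call a bin *long* if its length is at least $h$. Let $\mathcal G$ be the event that every $y_k$ lies in a long bin of $f_{i+k}$. Then

$$\Pr(\mathcal G)\ge1-3KLh\ge1/2.$$

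Condition on $\mathcal G$. The $y_k$ remain independent. Call the intersection of a long bin with $[\tau,1-\tau]$ a *piece*. On each piece, the conditional density of $y_k$ is a constant at least $1$.

If $y_k$ lies in a piece, let $\bar y_k$ and $w_k$ be the midpoint and length of that piece. Otherwise put $\bar y_k=y_k$ and $w_k=0$. We can then write

$$y_k=\bar y_k-w_k\xi_k,\qquad \eta_k(y_k)=\eta_k(\bar y_k)+w_k\xi_k\quad\text{almost surely},\tag{4}$$

where the $\xi_k$ are independent, uniform on $[-\frac12,\frac12]$, and independent of all the pairs $(\bar y_k,w_k)$.

For each $k$ there are at most $K$ pieces, of total length at least $1-2\tau-Kh\ge1-3\tau$. By Cauchy–Schwarz, $\mathbb E[w_k\mid\mathcal G]\ge(1-3\tau)^2/K$. Thus Lemma 4 applies conditionally on $\mathcal G$.

**Lower bound for policy evaluation.** Let $\delta=(1-13\tau)z/K$. By Lemma 1(a), this value is allowed in Lemma 3. Suppose that a run on the MDP of that lemma has $\|E_j\|\le\delta$ for $L+1$ consecutive indices.

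By (2) and (4), on $\mathcal G$ we have $e_L=B+S_0$, where $B$ depends only on the $\bar y_k$. Given all the pairs $(\bar y_k,w_k)$, the variable $S_0$ is symmetric. Whatever the sign of $B$, it follows that

$$\Pr(|e_L|>\delta)\ge\tfrac12\Pr(S_0>\delta\mid\mathcal G)\ge n^{3\tau-1}.$$

This contradicts Lemma 3(b). Every run therefore has limiting error at least $\delta$.

**Lower bound for control.** If $m<\tau^2H$, then $z\le\tau H$. The MDP of Theorem 2 has at most $n$ states, and it gives the lower bound $(1-4\tau)(H/4+z/2)/K$.

Now let $m\ge\tau^2H$, and set

$$\Gamma=\frac{H/2+z}K,\qquad \delta=\frac{(1-15\tau)\Gamma}2.$$

Then $h\le\delta\le H/K\le\sqrt{Hm}/(\tau K)$, so Lemma 3 applies. Add to its MDP a disjoint choosing block with optimal values $Y=\{0,h,\dots,1\}$. The total number of states is at most $n$. A run on the union restricts to a run on each part, with the same aggregators.

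Suppose $\|E_j\|\le\delta$ for $i\le j\le i+L$, and let $\mu_k$ be the minimum of $E_{i+k}$ on $Y$. By (1),

$$\mu_k-\beta\mu_{k-1}=\min_{y\in Y+\beta\mu_{k-1}}\eta_k(y).$$

The grid $Y+\beta\mu_{k-1}$ has spacing $h$ and extends over $[\delta,1-\delta]$.

On $\mathcal G$, the point $y_k^+=\bar y_k+w_k/2$ lies in $[2\delta,1-2\delta]$ and in the closure of the long bin containing $y_k$. That bin contains a half-open interval of length $h$ with $y_k^+$ in its closure. This interval lies in $[\delta,1-\delta]$, so it contains a grid point $y'\ge y_k^+-h$. Consequently,

$$\eta_k(y_k)=\eta_k(y')+y'-y_k\ge\mu_k-\beta\mu_{k-1}+w_k(\tfrac12+\xi_k)-h.$$

Multiply by $\beta^{L-k}$ and sum over $k$ to obtain

$$e_L\ge\mu_L+\beta^L(e_0-\mu_0)+S_{1/2}-Hh\ge S_{1/2}-(1+2\tau)\delta-\tau\Gamma.$$

Since $(2+2\tau)\delta+\tau\Gamma\le(1-13\tau)\Gamma$, the event $S_{1/2}>(1-13\tau)\Gamma$ implies $e_L>\delta$. Lemma 4 and $\Pr(\mathcal G)\ge1/2$ give $\Pr(e_L>\delta)\ge n^{3\tau-1}$. This contradicts Lemma 3(b), so every run has limiting error at least $\delta$. ∎

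### A.6 Proof of Proposition 2

The upper bound is Lemma 1(a). For the lower bound, let

$$j=\min\{\lfloor m/4\rfloor,\lceil H/2\rceil\}\ge\min\{m,H\}/8.$$

The first $\lceil H/2\rceil$ terms of $Z$ have weights $\beta^k\ge1-k/H\ge1/2$. Form $j$ disjoint blocks of these terms, each with at least $H/(4j)$ terms.

Each block sum $B$ is symmetric, with $\mathbb EB^2\ge H/(192j)$ and $\mathbb EB^4\le3(\mathbb EB^2)^2$. The Paley–Zygmund inequality gives $\Pr(B^2>\mathbb EB^2/3)\ge4/27$. Hence $B>\sqrt{H/j}/24$ with probability at least $2/27>e^{-3}$. The rest of $Z$ is independent and symmetric, so

$$\Pr\big(Z>\sqrt{Hj}/24\big)\ge e^{-3j}/2\ge e^{-m}.$$

The lower bound follows because $24\sqrt8<70$.

Suppose $m\to\infty$ and $m/H\to0$. Then $\sigma^2\sim H/24$ and $\sqrt m/\sigma\to0$. Since $\log\mathbb Ee^{t\xi_0}=t^2/24+O(t^4)$, for each real $\lambda$ we have

$$\frac1m\log\mathbb E\exp\big(\lambda\sqrt m\,Z/\sigma\big)\to\frac{\lambda^2}2.$$

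By the Gärtner–Ellis theorem [7, Theorem 2.3.6], this limit implies $m^{-1}\log\Pr(Z>x\sigma\sqrt m)\to-x^2/2$ for every $x>0$. Thus $z(m)\sim\sigma\sqrt{2m}\sim\sqrt{Hm/12}$.

Finally, suppose $m/H\to\infty$. Fix $t\in(0,1/2)$ and let $k=\lceil H\log(1/t)\rceil$. With probability $t^k/2$, the variables $\xi_0,\dots,\xi_{k-1}$ all exceed $1/2-t$ and the rest of $Z$ is nonnegative. Eventually $t^k/2\ge e^{-m}$, and then $z(m)\ge(1/2-t)(1-t)H$. Let $t\to0$. ∎

### A.7 Proof of Lemma 1

(a) We have $\mathbb Ee^{t\xi_0}=\sinh(t/2)/(t/2)\le e^{t^2/24}$. Multiplying over the terms of $Z$ gives the first claim. Chernoff's bound then gives $z(m)\le\sigma\sqrt{2m}\le\sqrt{Hm/6}$. Also $|Z|\le H/2$.

(b) With probability $1/8$, both $\xi_0>1/4$ and $Z-\xi_0\ge0$.

(c) Log-concavity of a distribution is preserved under convolution and weak limits, and it implies log-concavity of the survival function [11]. Hence $x\mapsto-\log\Pr(Z>x)$ is convex on $[0,H/2)$. It increases continuously and strictly from $\log2$ to infinity. Its inverse $z$ is therefore increasing and concave, with $z(\log2)=0$. ∎

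### A.8 Proof of Lemma 2

(a) Let $P_*$ be the one-step transition matrix of the optimal policy that defines $\Pi$. For every $V$,

$$\gamma\min_s(V-V^*)(s)\le TV-V^*\le\gamma P_*(V-V^*),$$

with equality on the right when there is one action. Thus

$$\beta\min_sE_{i-1}(s)+\varepsilon(c-\tfrac12)\le E_i\le\beta\Pi E_{i-1}+\varepsilon(\zeta_i+c),$$

again with equality on the right for one action. Induction proves the claims.

(b) Fix the earlier shifts. For each state $s'$, the number $\frac12-\zeta_i(s')$ is the fractional part of $U_i(s')/\varepsilon+u_i$. Hence $\zeta_i(s')$ is uniform on $[-\frac12,\frac12]$. Now

$$\beta^j(\Pi^jR_i)(s)=\beta^{j+1}(\Pi^{j+1}R_{i-1})(s)+\beta^j\sum_{s'}\Pi^j(s,s')\zeta_i(s').$$

Apply Jensen's inequality to the probability weights $\Pi^j(s,\cdot)$. For every $s'$, the sum of $\beta^j\zeta_i(s')$ and an independent $Z_j$ has the law of $Z_{j+1}$. This gives the inequality. ∎

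### A.9 Proof of Lemma 3

**Step 1: a density that is insensitive to small shifts.** Let

$$g(x)=\min\{1,\ x/\tau,\ (1-x)/\tau\}\quad\text{on }[0,1].$$

Let $p=p_0g^2$ be the corresponding probability density, extended by zero. Then $1\le p_0\le2$. Let $q$ be $p$ conditioned on $I=[2\delta,1-2\delta]$. We have $\delta\le1/C$, and $p$ has mass $O_\tau(\delta^3)$ outside $[3\delta,1-3\delta]$. This proves (a).

Put $\lambda=1+1/\tau$. We claim that, for some $A$ depending only on $\tau$,

$$\int_Iq(y)^\lambda\,p(y-t)^{1-\lambda}\,dy\le e^{A\delta^2}\qquad\text{whenever }|t|\le\delta.\tag{5}$$

The function $g$ is $(1/\tau)$-Lipschitz and is at least $2\delta/\tau$ on $I$. For $y\in I$, the ratio $\rho(y)=p(y-t)/p(y)$ therefore equals $(1+\chi)^2$ for some $\chi$ with $|\chi|\le\delta/(\tau g(y))\le1/2$. Hence $\rho\ge1/4$ and $p\,(\rho-1)^2\le18\delta^2/\tau^2$ on $I$. Taylor's theorem gives

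$$\rho^{1-\lambda}\le1+(\lambda-1)(1-\rho)+O_\tau\big((\rho-1)^2\big).$$

Moreover,

$$\int_Ip\,(1-\rho)\le1-\int_{3\delta}^{1-3\delta}p=O_\tau(\delta^3).$$

Thus $\int_Ip\,\rho^{1-\lambda}\le1+O_\tau(\delta^2)$. Since $q=(1+O_\tau(\delta^3))\,p$ on $I$, we obtain (5).

**Step 2: a change of measure along one path.** A *rule* is a tuple $\omega=(e_0,F_1,\dots,F_L)$, where $|e_0|\le\delta$ and the $F_k$ are $K$-aggregators. For $x\in\mathbb R^L$, define recursively

$$y_k=x_k+\beta e_{k-1},\qquad e_k=F_k(y_k)-x_k=\beta e_{k-1}+F_k(y_k)-y_k.\tag{6}$$

Say that $x$ *defeats* $\omega$ if $\max_k|e_k|>\delta$. By the last expression in (6), each $e_k$ is a function of $y_1,\dots,y_k$. Defeat is therefore an event $\mathcal D$ in the variables $y$.

Let $\mathbb P$ be the law of $y$ when the $x_k$ are independent with density $p$. It has density $\prod_kp(y_k-\beta e_{k-1})$. Let $\mathbb P'$ have density $\prod_kp(y_k-t_k)$, where $t_k$ is $\beta e_{k-1}$ clipped to $[-\delta,\delta]$. Both are probability measures, and their densities agree outside $\mathcal D$. Hence $\mathbb P(\mathcal D)=\mathbb P'(\mathcal D)$.

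Let $\mathbb Q$ have density $\prod_kq(y_k)$. Integrating out $y_L,\dots,y_1$ in turn and using (5) gives

$$\int\Big(\frac{d\mathbb Q}{d\mathbb P'}\Big)^\lambda d\mathbb P'\le e^{AL\delta^2}\le n.$$

The last inequality holds for large $C$, because $L\delta^2\le2\log(1/\tau)\,m/(\tau C)^2$. Hölder's inequality now yields $\mathbb Q(\mathcal D)\le n^{1/\lambda}\,\mathbb P(\mathcal D)^{1-1/\lambda}$. Equivalently, $\mathbb P(\mathcal D)\ge n^{-\tau}\mathbb Q(\mathcal D)^{1+\tau}$. In particular,

$$\mathbb Q(\mathcal D)\ge n^{3\tau-1}\quad\Longrightarrow\quad\mathbb P(\mathcal D)\ge n^{\tau-1}.\tag{7}$$

**Step 3: one set of paths for all rules.** A rule has at most $2KL$ real parameters: $e_0$, the thresholds $\theta_{k,j}$ and the values $W_{k,j}$. For fixed $x$, whether $x$ defeats $\omega$ is determined by the signs of

$$x_1+\beta e_0-\theta_{1,j},\qquad x_k+\beta(W_{k-1,j'}-x_{k-1})-\theta_{k,j},\qquad W_{k,j}-x_k\pm\delta.$$

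These are at most $2LK^2$ affine functions of the parameters.

Any $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns. If the sets $\{x\in[0,1]^L:x\text{ defeats }\omega\}$ shatter $v$ points, then

$$2^v\le(4vLK^2+1)^{2KL}.$$

Since $L\le K$ and $K$ is large, this fails at $v=K^3$. The family therefore has VC dimension at most $K^3$.

We use the $\varepsilon$-net theorem [3, 9] in the following form. Given a semialgebraic family of VC dimension at most $v$, a probability measure, and $0<\alpha\le1/2$, there is a set of $O\big((v/\alpha)\log(1/\alpha)\big)$ points meeting every member of measure at least $\alpha$.

Apply it to the product density $\prod_kp(x_k)$, with $\alpha=n^{\tau-1}$. We obtain $\mathcal N\subset[0,1]^L$ with

$$|\mathcal N|=O(K^3n^{1-\tau}\log n).$$

By (7), every rule with $\mathbb Q(\mathcal D)\ge n^{3\tau-1}$ is defeated by some point of $\mathcal N$.

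**Step 4: the MDP.** Take an absorbing state $o$. For each $x\in\mathcal N$, add a path

$$s^x_{Lb}\to s^x_{Lb-1}\to\dots\to s^x_1\to s^x_0=o.$$

Prescribe $V^*(s^x_{kb})=x_k$ for $1\le k\le L$, and $V^*=0$ elsewhere. Define the costs as in Section 4.1. The number of states is $1+Lb|\mathcal N|=O(bK^4n^{1-\tau}\log n)$, which is at most $n/2$ for large $C$.

Given a run as in (b), consider the rule $\omega=(E_i(o),f_{i+1},\dots,f_{i+L})$. By (1),

$$U_{i+k}(s^x_{kb})=x_k+\beta E_{i+k-1}(s^x_{(k-1)b}).$$

By induction, the number $e_k$ in (6) equals $E_{i+k}(s^x_{kb})$. All these errors are at most $\delta$ in absolute value, so no point of $\mathcal N$ defeats $\omega$. Therefore

$$\mathbb Q(|e_L|>\delta)\le\mathbb Q(\mathcal D)<n^{3\tau-1}.$$

Unrolling (6) gives the expression (2) for $e_L$. ∎

### A.10 Proof of Lemma 4

Let $z_1=z((1-4\tau)m)$. For large $C$, Lemma 1(c) gives $z_1\ge(1-5\tau)z$. Write $Z=Z_L+\beta^LZ'$, where $Z'$ has the law of $Z$. If $Z>z_1$ and $Z'\le z$, then $Z_L>(1-6\tau)z$. Hence

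$$\Pr\big(Z_L>(1-6\tau)z\big)\ge n^{4\tau-1}-n^{-1}\ge\tfrac12n^{4\tau-1}.\tag{8}$$

Put

$$w=\frac{1-6\tau}K,\qquad t=w\big(\nu H_L+(1-7\tau)z\big),\qquad \phi(x)=(x-t)^+.$$

By Jensen's inequality, replacing each $w_k$ by its mean does not increase $\mathbb E\phi(S_\nu)$.

For every $a$, the function $u\mapsto\mathbb E\phi(a+u\xi_0)$ is even and convex, and hence nondecreasing for $u\ge0$. Since $\phi$ is nondecreasing and $\nu\ge0$, lowering each mean to $w$ does not increase the expectation either. Together with (8), this gives

$$\mathbb E\phi(S_\nu)\ge\mathbb E\phi\big(w(\nu H_L+Z_L)\big)\ge\tfrac12w\tau z\,n^{4\tau-1}.$$

Since $S_\nu\le H$ and $t\ge0$,

$$\Pr(S_\nu>t)\ge\frac{w\tau z}{2H}\,n^{4\tau-1}\ge\frac{\tau}{16K^2}\,n^{4\tau-1}\ge2n^{3\tau-1}$$

for large $C$. Finally, $H_L\ge(1-\tau)H$, so $t\ge(1-13\tau)(\nu H+z)/K$. ∎
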